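# A short proof of multilayer FDR control for the stabilized flexible e-filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Features are often organized into groups at several resolutions, and the false discovery rate (FDR) must then be controlled at each of them. Yu, Ming, Xiao, Wang and Jing showed that their Stabilized Flexible E-Filter Procedure (SFEFP) does so, in finite samples or asymptotically according to its base procedures. We prove this theorem at full strength with no auxiliary result. After a check that the algorithm stops, one line turns its exit condition into a bound on the false discovery proportion. That line is the known self-consistency inequality, and the simplification consists in removing the theory around it. The bound holds for every data set, which also shortens the analysis of the eDS-filter, the leading example of SFEFP. For that example we show that the stated assumptions are insufficient, and we prove a corrected guarantee that needs no uniform integrability.

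## 1. Introduction

A genetic study that reports a variant also reports, implicitly, the gene containing it. A small false discovery rate (FDR) [2] among variants need not give a small FDR among genes, because the true variants may cluster in a few genes while the false ones scatter. One therefore wants a single set of features whose FDR is controlled at every resolution.

The p-filter [1] solves this problem with p-values, and the multilayer knockoff filter [8] solves it with knockoff statistics. E-values give a third route. Wang and Ramdas [10] proved FDR control for every e-value procedure that is self-consistent, a notion due to Blanchard and Roquain [3]. Ren and Barber [9] converted knockoff selections into e-values and averaged them over runs. Gablenz and Sabatti [6] developed the multilayer e-filter and justified it by self-consistency. Ignatiadis, Wang and Ramdas [7] give a general treatment of compound e-values, their averages and their asymptotic versions. A recent application to the Cox model is [12].

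Yu et al. [11] combined these ideas in SFEFP, which allows a different base procedure in every layer and every run. Their main result, Theorem 4, is its multilayer FDR control. (Numbering refers to the version of [11] that uses the name SFEFP.) The shortest earlier route we know to this result combines the e-filter of [6] with the averaging property in [7, 9].

This paper makes two contributions. First, we prove Theorem 4 of [11] from the definition of the algorithm alone. The proof needs no optimal threshold vector, no correctness theorem for the algorithm and no notion of e-value validity. This gain has a limit: the one inequality that remains is that of [10], and we have found nothing simpler to replace it. Remark 1 lists exactly what is removed.

Second, we treat the eDS-filter, whose analysis contains the long proofs of [11], those of Theorems 6 and 7. These two statements fail under their stated assumptions. Under corrected assumptions we obtain both from a single comparison of two counts. Theorem 4 of [11] is unaffected by the counterexample.

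Section 2 fixes notation and recalls SFEFP. Section 3 states the main theorem, Section 4 treats the eDS-filter, and Section 5 concludes. Complete proofs are in Appendices A and B.

## 2. Preliminaries

### 2.1. Problem setup

We observe $n$ samples of a response and $N$ features. Write $[N]=\{1,\dots,N\}$, and let $\mathcal H_0\subset[N]$ index the null features. Each layer $m\in[M]$ is a partition $\{\mathcal A_g^{(m)}\}_{g\in[G^{(m)}]}$ of $[N]$, in which feature $j$ belongs to group $h(m,j)$. The null groups, and the groups selected by a set $\mathcal S\subset[N]$, are

$$
\mathcal H_0^{(m)}=\{g:\mathcal A_g^{(m)}\subset\mathcal H_0\},\qquad
\mathcal S^{(m)}=\{g:\mathcal A_g^{(m)}\cap\mathcal S\ne\emptyset\}.
$$

The error in layer $m$ is measured by

$$
\mathrm{FDP}^{(m)}=\frac{|\mathcal S^{(m)}\cap\mathcal H_0^{(m)}|}{|\mathcal S^{(m)}|\vee1},\qquad
\mathrm{FDR}^{(m)}=\mathbb E[\mathrm{FDP}^{(m)}],
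$$

and the target level is $\alpha^{(m)}\in(0,1)$.

### 2.2. Recap: SFEFP

In layer $m$, base procedures are run $R^{(m)}\ge1$ times at an original level $\alpha_0^{(m)}\in(0,1)$. Run $r$ returns a set $\mathcal D_r^{(m)}\subset[G^{(m)}]$ and an estimate $\widehat V_r^{(m)}\ge0$ of its number of false discoveries. Put

$$
V_r^{(m)}=|\mathcal D_r^{(m)}\cap\mathcal H_0^{(m)}|,\qquad
Z_r^{(m)}=\frac{V_r^{(m)}}{\widehat V_r^{(m)}\vee\alpha_0^{(m)}}.
$$

Definition 1 of [11] introduces two classes of base procedures.

- Membership in $\mathcal K_{\rm finite}$ requires $\mathbb E[Z_r^{(m)}]\le1$.
- Membership in $\mathcal K_{\rm asy}$ requires $\limsup\mathbb E[Z_r^{(m)}]\le1$ as $n$ and $G^{(m)}$ grow at a rate appropriate to the procedure.

That definition also prescribes how a base procedure chooses its threshold, which we will not need.

Given deterministic weights $\omega_r^{(m)}\ge0$ with $\sum_r\omega_r^{(m)}=1$, SFEFP assigns to each group the score

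$$
\bar e_g^{(m)}=G^{(m)}\sum_r\omega_r^{(m)}\,
\frac{\mathbb I\{g\in\mathcal D_r^{(m)}\}}{\widehat V_r^{(m)}\vee\alpha_0^{(m)}}. \tag{1}
$$

For thresholds $\mathbf t=(t^{(1)},\dots,t^{(M)})$, let

$$
\mathcal S(\mathbf t)=\{j:\bar e^{(m)}_{h(m,j)}\ge t^{(m)}\text{ for all }m\},\qquad
K^{(m)}(\mathbf t)=|\mathcal S^{(m)}(\mathbf t)|\vee1.
$$

Thus $K^{(m)}$ takes values in $[G^{(m)}]$ and is nonincreasing in each threshold. The constraint of layer $m$ is

$$
G^{(m)}\le\alpha^{(m)}\,t^{(m)}K^{(m)}(\mathbf t). \tag{2}
$$

**Algorithm 1** (SFEFP; Algorithm 3 of [11]).

1. Compute the scores (1), and start from $t^{(m)}=1/\alpha^{(m)}$.
2. For $m=1,\dots,M$ in turn, raise $t^{(m)}$ by the least amount, possibly zero, that makes (2) hold in layer $m$.
3. Repeat Step 2 until a whole sweep changes nothing. Output $\mathcal S(\mathbf t)$.

## 3. Multilayer FDR control

No assumption is made on the dependence between groups, runs or layers.

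**Theorem 1.** *Algorithm 1 is well defined and stops. For every realization and every $m\in[M]$, its output satisfies*

$$
\mathrm{FDP}^{(m)}\le\alpha^{(m)}\sum_r\omega_r^{(m)}Z_r^{(m)}. \tag{3}
$$

*Consequently, the following hold for each layer $m$, for any original levels, target levels and fixed numbers of runs.*

*(a) If the base procedures of layer $m$ are in $\mathcal K_{\rm finite}$, then $\mathrm{FDR}^{(m)}\le\alpha^{(m)}$.*

*(b) If they are in $\mathcal K_{\rm finite}\cup\mathcal K_{\rm asy}$ and the group sizes are uniformly bounded, then $\limsup\mathrm{FDR}^{(m)}\le\alpha^{(m)}$ as $(n,N)\to\infty$ at the rate those procedures require.*

Parts (a) and (b) are Theorem 4 of [11]. Taking one run per layer gives Theorem 2 of [11], for the unstabilized procedure.

**Remark 1** (Comparison with existing proofs). The argument of [11], which builds on [1, 6, 9], has five components.

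1. The coordinatewise minimum of all admissible threshold vectors is admissible.
2. The algorithm computes that minimum.
3. Each run yields generalized e-values.
4. Averaging preserves this property.
5. Admissible thresholds applied to generalized e-values control the FDR.

Components 1 and 2 show that the output is as large as possible. Error control needs only that the output satisfies (2), and this is the exit condition of the loop. We replace both by a check of termination, using the finite grid of thresholds already noted in [11].

Components 3 and 4 disappear when expectations are taken last, because the sum of (1) over the null groups is exactly $G^{(m)}\sum_r\omega_r^{(m)}Z_r^{(m)}$. What is left of component 5 is the self-consistency inequality of [10], used for this purpose in [6]. Infinite thresholds never occur, and the finite-sample and asymptotic cases share one calculation.

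**Remark 2** (Optimality). Although Theorem 1 does not use it, the induction of [1] gives components 1 and 2 together. Suppose $\mathbf s$ satisfies (2) in every layer. Then $s^{(m)}\ge1/\alpha^{(m)}$, so $\mathbf t\le\mathbf s$ initially. Whenever $\mathbf t\le\mathbf s$, raising $t^{(m)}$ to $s^{(m)}$ would satisfy (2) in layer $m$, by monotonicity of $K^{(m)}$. Hence no update passes $\mathbf s$, and the algorithm ends at the least vector satisfying all the constraints.

## 4. An example for SFEFP: the eDS-filter

### 4.1. Data splitting for group detection

Fix a layer and drop its superscript, except in $\mathcal H_0^{(m)}$. Data splitting [5] computes estimates $\widehat\beta^{(1)}$ and $\widehat\beta^{(2)}$ from two parts of the sample and forms

$$
W_j=\operatorname{sign}\big(\widehat\beta_j^{(1)}\widehat\beta_j^{(2)}\big)\,
f\big(|\widehat\beta_j^{(1)}|,|\widehat\beta_j^{(2)}|\big).
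$$

Here $f$ is nonnegative, symmetric and increasing, for example $f(x,y)=x+y$. Let $T_{gr}$ be the average of the $W_j$ over group $g$ in run $r$, and set

$$
\widehat{\mathrm{FDP}}_r(t)=\frac{\#\{g:T_{gr}<-t\}}{\#\{g:T_{gr}>t\}\vee1},\qquad
t_r=\inf\{t>0:\widehat{\mathrm{FDP}}_r(t)\le\alpha_0\}. \tag{4}
$$

The eDS-filter of [11] is SFEFP with

$$
\mathcal D_r=\{g:T_{gr}\ge t_r\},\qquad \widehat V_r=\#\{g:T_{gr}\le-t_r\}.
$$

In this section $N\to\infty$, the number of runs is fixed, and $d=|\mathcal H_0^{(m)}|$. Each assumption is imposed on every run.

**Assumption 1** (Symmetry). For each null group $g$, the law of $T_{gr}$ is continuous and symmetric about zero.

**Assumption 2** (Weak dependence [5, 11]). There are constants $c>0$ and $\lambda\in(0,2)$ such that, for all real $t$,

$$
\sum_{g\ne g'\in\mathcal H_0^{(m)}}\operatorname{Cov}\big(\mathbb I\{T_{gr}>t\},\mathbb I\{T_{g'r}>t\}\big)\le c\,d^{\lambda}.
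$$

In [11], symmetry is assumed one coefficient at a time. We assume it for $T_{gr}$ because a sum of symmetric variables need not be symmetric: for independent fair signs, $\sigma_1+\sigma_2+\sigma_1\sigma_2$ takes only the values $3$ and $-1$. The statistic $T_{gr}$ is symmetric if, given $\widehat\beta^{(1)}$, the vector $(\widehat\beta_j^{(2)})_{j\in\mathcal A_g}$ has the same law as its negative.

### 4.2. Multilayer FDR control by data splitting

Theorem 7 of [11] asserts that $\limsup\mathbb E[Z_r]\le1$ and that the eDS-filter controls the FDR asymptotically. Besides symmetry and weak dependence, it assumes:

- bounded group sizes;
- variances of the $T_{gr}$ bounded away from zero and infinity;
- uniform integrability of $Z_r$;
- a fixed $\tau>0$ at which the true FDP of a run is at most $\alpha_0$ with probability tending to one.

Theorem 6 of [11] is the corresponding FDR statement for a single run. These conditions do not suffice for either theorem.

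**Proposition 1.** *Take one layer of singleton groups, one run, $\alpha_0=0.1$ and $\alpha=0.2$. There are data-splitting statistics satisfying Assumptions 1 and 2, coefficientwise symmetry and the four conditions above, such that for every $N$ divisible by $10$:*

- *$\mathbb E[Z_1]=5/2$;*
- *both the single run and the eDS-filter have FDR equal to $1/2$.*

The failure comes from a short run of positive signs among the largest statistics, a mechanism also studied by Zhang [13]. Weak dependence controls tail counts only when they are large compared with their standard deviation. We therefore require this at the threshold actually used. Let

$$
v=1+d/4+c\,d^\lambda,\qquad C_r=\#\{g:T_{gr}<-t_r\}.
$$

By Assumption 2, $v$ bounds the variance of $\#\{g\in\mathcal H_0^{(m)}:T_{gr}>t\}$ for every $t$.

**Assumption 3** (Tail count). $C_r/\sqrt v\to\infty$ in probability.

**Remark 3** (A sufficient condition). Let $L_r(t)=\sum_{g\in\mathcal H_0^{(m)}}\mathbb P(T_{gr}>t)$. Under Assumptions 1 and 2, Assumption 3 holds if some $\tau>0$ satisfies

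$$
\mathbb P\big(\widehat{\mathrm{FDP}}_r(\tau)\le\alpha_0\big)\to1
\qquad\text{and}\qquad L_r(\tau)/\sqrt v\to\infty.
$$

Indeed, $t_r\le\tau$ with probability tending to one. On that event $C_r$ is at least the number of null statistics below $-\tau$, which is $L_r(\tau)+O_{\mathbb P}(\sqrt v)$ by Chebyshev's inequality.

The second condition holds if $d\to\infty$ and $L_r(\tau)/d$ stays away from zero. The two conditions correspond to two steps of the proof in [11]: confining $t_r$ to a bounded interval, and dividing by tail frequencies on that interval.

We write $A\le a+o_{\mathbb P}(1)$ when $(A-a)_+\to0$ in probability.

**Theorem 2.** *In any layer satisfying Assumptions 1–3, the following hold.*

*(a) Each run has FDP at most $\alpha_0+o_{\mathbb P}(1)$, and so controls the FDR asymptotically at level $\alpha_0$.*

*(b) The eDS-filter satisfies $\mathrm{FDP}\le\alpha+o_{\mathbb P}(1)$ and $\limsup\mathrm{FDR}\le\alpha$.*

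*(c) If $Z_r$ is also uniformly integrable, then $\limsup\mathbb E[Z_r]\le1$.*

Parts (a)–(c) contain the conclusions of Theorems 6 and 7 of [11]. Apart from (3), the proof uses only the following estimate.

**Lemma 1.** *Let $T_1,\dots,T_d$ have continuous laws. Put $F(t)=\#\{i:T_i>t\}$ and $L(t)=\mathbb E[F(t)]$, and suppose $\operatorname{Var}F(t)\le v$ for all real $t$. For any $k>0$ and $\epsilon\in(0,1)$, with probability at least $1-12v/(\epsilon^3k^2)$,*

$$
|F(t)-L(t)|\le\epsilon\,(L(t)+k)\qquad\text{for all real }t.
$$

The proof is a weighted form of the classical argument bounding the Kolmogorov distance by the Cramér–von Mises distance. We recall that argument from minimum distance estimation and attribute it, from memory, to [4].

**Remark 4** (Comparison with [11]). The original analysis proves a uniform law of large numbers, introduces three versions of the FDP, and estimates expected differences of ratios separately for each of the two theorems. Here everything follows from $V_r/C_r\le1+o_{\mathbb P}(1)$. Because (3) holds before expectations are taken, part (b) integrates only the FDP, which is bounded by one. The general principle that asymptotic FDR control does not require uniform integrability appears in [7, Definition 3.5 and Theorem 4.3].

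## 5. Conclusion and discussion

The multilayer guarantee of SFEFP follows from the exit condition of its loop. The resulting bound (3) involves only the base runs of the layer in question, so an invalid procedure in one layer cannot break the guarantee in another.

For data splitting, the remaining task is to show that the negative tail count estimates the number of false discoveries. Theorem 2 does so when that count is much larger than $\sqrt v$, and Proposition 1 shows that this condition cannot simply be dropped. We make no claim for problems too sparse to satisfy it. These call for further information about the joint law of the null signs, such as that used in [13].

## Appendix A. Proofs for Section 3

### A.1. Proof of Theorem 1

Fix a layer $m$ and drop its superscript from scalars.

*The algorithm stops.* The threshold starts in the finite set $\Gamma=\{G/(\alpha k):k\in[G]\}$. Consider an update from $t_0\in\Gamma$, with the other thresholds fixed. The largest point $G/\alpha$ of $\Gamma$ satisfies (2). Any $t\ge t_0$ satisfying (2) can be lowered to $\max\{t_0,\,G/(\alpha K(t))\}\in\Gamma$, which still satisfies (2) because lowering $t$ cannot decrease $K$. So the update exists and lies in $\Gamma$. Thresholds never decrease, so they change only finitely often.

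*The bound.* Nothing moves in the last sweep, so (2) holds at the output, that is, $1/K\le\alpha t/G$. Every selected group contains a selected feature and therefore has $\bar e_g\ge t$. With (1), this gives

$$
\mathrm{FDP}
=\frac{|\mathcal S^{(m)}\cap\mathcal H_0^{(m)}|}{K}
\le\frac{\alpha}{G}\,t\,|\mathcal S^{(m)}\cap\mathcal H_0^{(m)}|
\le\frac{\alpha}{G}\sum_{g\in\mathcal H_0^{(m)}}\bar e_g
=\alpha\sum_r\omega_rZ_r .
$$

Taking expectations yields $\mathrm{FDR}\le\alpha\max_r\mathbb E[Z_r]$. In case (a) the maximum is at most one. In case (b), bounded group sizes force $G\to\infty$, so each of the finitely many terms has upper limit at most one. ∎

## Appendix B. Proofs for Section 4

### B.1. Proof of Proposition 1

Let the response and the $N=10B$ features be independent and uniform on $(-1,1)$, so that every feature is null. Take one row $(x_1,\dots,x_N)$ of features from the second part of the sample, and put

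$$
\sigma_b=\operatorname{sign}(x_{10b})\quad(b\in[B]),\qquad
a_j=1+\frac{N-j+|x_j|}{N}\quad(j\in[N]).
$$

The $\sigma_b$ are independent fair signs, independent of the $a_j$. Almost surely $2>a_1>\dots>a_N>1$.

Cut $[N]$ into consecutive blocks of ten. In block $b$, set $s_j=\sigma_b$ for the first five indices and $s_j=-\sigma_b$ for the last five. The choices $\widehat\beta_j^{(1)}=1$, $\widehat\beta_j^{(2)}=s_j(a_j-1)$ and $f(x,y)=x+y$ give the statistics $T_j=s_ja_j$.

Both $\widehat\beta_j^{(2)}$ and $T_j$ have continuous symmetric laws, and $1\le\operatorname{Var}T_j\le4$. The blocks are independent, so Assumption 2 holds with $c=9/4$ and $\lambda=1$. At $\tau=2$ nothing is selected, so the FDP there is zero.

For each $t$, the set $\{j:a_j>t\}$ is an initial segment of $[N]$. In any such segment the positive signs outnumber the negative ones by at most five. If it contains $q\ge1$ negative signs, the ratio in (4) is at least $q/(q+5)\ge1/6>\alpha_0$. If it contains none, the ratio is zero. Hence $t_1$ is the magnitude of the first negative statistic.

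- If $\sigma_1=-1$, then $t_1=a_1$ and $\mathcal D_1=\emptyset$. Thus $Z_1=0$ and the filter selects nothing.
- If $\sigma_1=1$, then $t_1=a_6$, $\mathcal D_1=[5]$ and $\widehat V_1=1$. Thus $Z_1=5$ and $\bar e_j=N\,\mathbb I\{j\le5\}$. For $5\le t\le N$, constraint (2) reads $N\le t$. The filter therefore stops at $t=N$ and selects five null features.

So $Z_1$ is bounded, hence uniformly integrable, and has mean $5/2$. For both procedures the FDP equals $\mathbb I\{\sigma_1=1\}$, which has mean $1/2$. ∎

### B.2. Proof of Lemma 1

The function $L$ is continuous and nonincreasing, with limits $d$ at $-\infty$ and $0$ at $+\infty$. For $u\in(0,d)$ let $s(u)=\min\{s:L(s)=u\}$, and define

$$
I=\int_0^d\frac{\big(F(s(u))-u\big)^2}{(u+k)^3}\,du .
$$

The numerator has expectation $\operatorname{Var}F(s(u))\le v$, so $\mathbb E[I]\le v/(2k^2)$.

Suppose the asserted bound fails at some $t$. Write $\ell=L(t)$ and $\delta=\epsilon(\ell+k)$.

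- If $F(t)>\ell+\delta$, then every $u\in(\ell,\ell+\delta)$ has $s(u)<t$, and so $F(s(u))>\ell+\delta$.
- If $F(t)<\ell-\delta$, then every $u\in(\ell-\delta,\ell)$ has $s(u)>t$, and so $F(s(u))<\ell-\delta$.

In either case the interval lies in $(0,d)$, since $0\le F(t)\le d$. On it we have $|F(s(u))-u|\ge\delta-|u-\ell|$ and $u+k\le2(\ell+k)$. Therefore

$$
I\ge\frac{\delta^3/3}{8(\ell+k)^3}=\frac{\epsilon^3}{24}.
$$

By Markov's inequality, this has probability at most $12v/(\epsilon^3k^2)$. ∎

### B.3. Proof of Theorem 2

Fix a run $r$, and let $F^+(t)$ and $F^-(t)$ count the null groups with $T_{gr}>t$ and $T_{gr}<-t$, respectively. By Assumption 1 both have the same continuous mean $L_r(t)$. Both have variance at most $v$, because $F^-(t)=d-F^+(-t)$ almost surely for each $t$.

Fix $\epsilon\in(0,1)$ and $b>0$. Apply Lemma 1, with $k=b\sqrt v$, to the null statistics and to their negatives. Since $L_r$ is continuous, the bound for $F^+$ also holds for its left limits, and $V_r=F^+(t_r-)$. Moreover $F^-(t_r)\le C_r$. Thus, with probability at least $1-24/(\epsilon^3b^2)$,

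$$
V_r\le(1+\epsilon)\big(L_r(t_r)+k\big)\le\frac{1+\epsilon}{1-\epsilon}\,(C_r+k).
$$

By Assumption 3, $\mathbb P(C_r\ge1)\to1$ and $k/C_r\to0$ in probability. Taking $\epsilon$ small and then $b$ large, we obtain

$$
V_r/C_r\le1+o_{\mathbb P}(1), \tag{5}
$$

where the ratio may be defined arbitrarily when $C_r=0$.

(a) Both counts in (4) are right-continuous step functions of $t$, so the inequality defining $t_r$ holds at $t_r$ itself. Hence $C_r\le\alpha_0(|\mathcal D_r|\vee1)$. When $C_r\ge1$, the FDP of the run is therefore at most $\alpha_0V_r/C_r$, and (5) gives the first claim. The FDR bound follows by bounded convergence, since an FDP lies in $[0,1]$.

(b) Since $\widehat V_r\ge C_r$, (5) gives $Z_r\le1+o_{\mathbb P}(1)$ for each of the finitely many runs. By (3), $\mathrm{FDP}\le\alpha+o_{\mathbb P}(1)$. Bounded convergence again gives the FDR bound.

(c) The variables $(Z_r-1)_+$ tend to zero in probability and are uniformly integrable, so their means tend to zero. ∎
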